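# When Must Clusters Share? Minimax Regret of Linear Bandits over Low-Rank Clusters with Varying Arm Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CS-LB algorithm of Yang, Xie and Lian splits a fixed arm set in $\mathbb R^d$ into $K$ clusters of rank at most $l$, learns each cluster separately, and has regret $\widetilde O(l\sqrt{KT})$. Once $K>d/l$ the clusters are typically linearly dependent, and CS-LB ignores every dependency. We ask how much this costs when the arm sets vary adaptively. For $T\ge d^2$, we show that the minimax regret is

$$\widetilde\Theta\Big(\min\{l\sqrt K,\ d^{3/4}l^{1/4}\}\sqrt T\Big).$$

Sharing data between clusters therefore gives no polynomial gain in the worst case until $K=(d/l)^{3/2}$. The rate $l\sqrt{KT}$ is attained by an algorithm that needs no warm-up and competes with the best clustering in hindsight. Even if all arms are known in advance and only their availability varies, this rate is optimal for every $K\le(d/l)^{4/3}$.

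## 1 Introduction

In a stochastic linear bandit, the learner repeatedly picks a vector and observes its inner product with an unknown parameter, plus noise. The model is useful because one observation is informative about many arms. OFUL [3] exploits this through a $d\times d$ covariance matrix and has regret $\widetilde O(d\sqrt T)$.

To lower the cost of updates, Yang, Xie and Lian [1] give up part of this benefit. Their algorithm CS-LB reads the arm set in a warm-up phase, partitions it into $K$ clusters of rank at most $l$, and runs a separate regression in each. They leave varying arm sets to future work.

This design raises a statistical question: **how many clusters must there be before learning them separately becomes suboptimal?** Counting dimensions suggests $K\approx d/l$. Indeed, if the arm sets are chosen before play, regret $\widetilde O(\sqrt{dlT})$ is achievable, and this beats $l\sqrt{KT}$ beyond that point. We show that the count is wrong by a polynomial factor when the arm sets can react to past rewards. The contributions are the following.

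- **Clustering without a Warm-up.** The per-cluster confidence ellipsoid holds for all subspaces at once, including those chosen after seeing the data. This gives regret $\widetilde O(l\sqrt{KT})$ without knowledge of the clusters, $K$ or $l$.
- **The Minimax Rate.** We prove the lower bound $\Omega(\min\{l\sqrt K,d^{3/4}l^{1/4}\}\sqrt T)$. Our algorithm matches the first term, and an algorithm of Jin [4] matches the second.
- **Arms Known in Advance.** On an explicit arm set that the learner may preprocess freely, varying availability alone forces regret $\Omega(\min\{l\sqrt K,d^{2/3}l^{1/3}\}\sqrt T)$. For $l=1$, this gives $N\asymp d^{4/3}$ known arms with regret $\Omega(\sqrt{NT})$, as if they had no features.

## 2 Related Work

**Linear Bandits.** For arm sets of size $m$ chosen before play, the regret is $O(\sqrt{dT\log m\log T})$ up to iterated logarithms [5, 6]. The closest work is Jin [4], who shows that adaptive arm sets of size $d\le m\le e^d$ have minimax regret $d^{3/4}(\log m)^{1/4}\sqrt T$, up to logarithms in $d$ and $T$.

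Jin's lower bound repeats a hard game in phases while tracking the trace of a Gaussian posterior precision. We borrow this bookkeeping and the idea of aligning a hidden arm with the learner's error. That construction essentially covers the case $l=1$ of Theorem 5.2. For larger $m$ it takes Cartesian products, which are not built from few low-rank clusters. It also creates its arms during play, so it does not apply to a known arm set. Varying availability of known arms is the sleeping bandit model [7].

**Cluster-Based Bandits.** CS-LB [1] and its successor CBL [2] remove the spectral error term of sketched OFUL [8]. Both regret theorems concern a fixed arm set and the partition found by a greedy warm-up.

A matching lower bound does not follow by adding up $K$ classical ones, because a cluster may be much easier to evaluate than to optimize. Maiti, Xu and Jamieson [9] exploit this on unions of balls. Meisami [10] shows that the saving is only logarithmic on the cube. We use varying availability to remove the saving altogether.

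**Tools.** Lemma 4.1 is a sequential form of sample compression [11]. Theorem 5.3 hides a shift by rejection sampling, as in lattice signatures [12], and uses DeVore's incoherent vectors [13].

## 3 Problem Setting

### 3.1 Notation and Definition

We write $[n]=\{1,\dots,n\}$ and $\|x\|_V^2=x^\top Vx$, and $I$ is an identity matrix. Unmarked norms are Euclidean or operator norms. The letters $c,C$ denote positive absolute constants, which we have not optimized. The notation $\widetilde O,\widetilde\Theta$ hides logarithms in $d,K,T$. Throughout, $1\le l\le d$.

### 3.2 Stochastic Linear Bandits with Varying Arm Sets

In round $t\in[T]$ the environment offers a finite nonempty set $\mathcal A_t\subset\mathbb R^d$. As in [4], this set may depend on the fixed parameter $\theta$, on the past interaction, and on private randomness. The learner picks $x_t\in\mathcal A_t$ and observes $y_t=x_t^\top\theta+\eta_t$.

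**Assumption 3.1.** The noise $\eta_t$ is $N(0,1)$ and independent of everything determined before it.

**Assumption 3.2.** The parameter and all arms have norm at most $1$.

The regret is

$$\mathrm{Regret}(T)=\sum_{t=1}^T\Big(\max_{x\in\mathcal A_t}x^\top\theta-x_t^\top\theta\Big).$$

### 3.3 Clusters

A set is *$(K,l)$-clustered* if it lies in a union of $K$ subspaces of dimension at most $l$. We study two minimax expected regrets.

- $\mathfrak R$ is taken over environments in which $\bigcup_t\mathcal A_t$ is almost surely $(K,l)$-clustered. The subspaces are not announced and may depend on the run.
- $\mathfrak R_{\rm known}$ is taken over environments with $\mathcal A_t\subseteq\mathcal A$, for the worst finite $(K,l)$-clustered set $\mathcal A$. The learner receives $\mathcal A$ and its clusters before play.

Clearly $\mathfrak R_{\rm known}\le\mathfrak R$.

## 4 Algorithm

### 4.1 Limitations of Existing Approaches

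**CS-LB and CBL [1, 2].** The warm-up puts each arm into the first cluster that can take it. It could be run as arms arrive, but its partition can be arbitrarily poor. Take $l=2$ and $N$ pairwise non-parallel arms that alternate between two complementary planes of $\mathbb R^4$. The warm-up creates $\lceil N/2\rceil$ clusters where two suffice.

**OFUL and Repair-Geo [3, 4].** Both allow adaptive arm sets, but their guarantees depend polynomially on the dimension of the span of all arms.

### 4.2 All-Cluster Linear Bandits

Our algorithm, AC-LB, never commits to a partition.

**Confidence Ellipsoids.** For every subspace $F\subseteq\mathbb R^d$, define

$$V_{F,t}=I+\sum_{s<t:\,x_s\in F}x_sx_s^\top,\qquad \hat\theta_{F,t}=V_{F,t}^{-1}\sum_{s<t:\,x_s\in F}y_sx_s .$$

Let $\beta_r=1+\sqrt{3r\ln(T+1)+2\ln(3/\delta)}$.

**Lemma 4.1.** With probability at least $1-\delta$, for all $t\le T$ and all subspaces $F$,

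$$\|\hat\theta_{F,t}-\theta\|_{V_{F,t}}\le\beta_{\dim F}.$$

A union bound over a net of $r$-dimensional subspaces would put about $dr$ under the square root. The proof avoids this by naming a subspace through the at most $r$ rounds in which its played arms gain rank.

**Arm Selection.** Each arm is scored by the tightest bound that any subspace provides.

> **Algorithm 1: AC-LB.** Input: $T,\delta$. In each round $t$:
> 1. Receive $\mathcal A_t$.
> 2. For $x\in\mathcal A_t$, set $U_t(x)=\min_F\big\{x^\top\hat\theta_{F,t}+\beta_{\dim F}\|x\|_{V_{F,t}^{-1}}\big\}$.
> 3. Play a maximizer $x_t$ of $U_t$ and observe $y_t$.

Replacing $F$ by the span of the previously played arms in $F$ leaves its statistics unchanged and does not increase its dimension. So finitely many subspaces suffice in step 2.

## 5 Theoretical Results

### 5.1 Regret Analysis

**Theorem 5.1.** With probability at least $1-\delta$, AC-LB satisfies the following for every partition of $[T]$ simultaneously. If class $k$ has $T_k$ rounds and the arms played in it have rank $r_k$, then

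$$\mathrm{Regret}(T)\le\sum_k2\beta_{r_k}\sqrt{2r_kT_k\ln(T+1)}.$$

In particular, with $\delta=1/T$, its expected regret in any $(K,l)$-clustered environment is at most $Cl\sqrt{KT}\ln(2T)$.

**Theorem 5.2.** Let $\Psi=\min\{l\sqrt K,\ d^{3/4}l^{1/4}\}$. For all $K\ge1$ and $T\ge d^2$,

$$c\,\Psi\sqrt T\ \le\ \mathfrak R\ \le\ C\,\Psi\sqrt T\,\ln^{5/4}(3dKT).$$

The lower bound holds even if every arm arrives with its cluster label.

**Theorem 5.3.** For all $K\ge1$ and $T\ge d^2$,

$$\mathfrak R_{\rm known}\ \ge\ c\min\{l\sqrt K,\ d^{2/3}l^{1/3}\}\sqrt T,$$

and an arm set of size at most $3^lK$ witnesses the bound. Hence $\mathfrak R_{\rm known}=\widetilde\Theta(l\sqrt{KT})$ whenever $K\le(d/l)^{4/3}$.

The proofs are in the Appendix. Both lower bounds run in phases, and each phase hides one good cluster among many. Within a phase, the environment withholds the arms that would reveal which cluster is good. Across phases, it reuses the same coordinates and spends only a small part of the learner's uncertainty each time.

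For known arms there is a further obstacle. The good cluster is correlated with the others, so its signal leaks into their rewards. The environment cancels this leak exactly by selecting which arms to offer.

### 5.2 Computation Analysis

If AC-LB is restricted to $\dim F\le l$, it examines at most $t^l$ subspaces in round $t$. Theorem 5.1 then holds for all partitions with ranks at most $l$. This takes polynomial time only for constant $l$.

When cluster labels are available, no search is needed. One can run CS-LB with each cluster's sentinel (its largest upper confidence bound) recomputed over the arms on offer. The proof of Theorem 5.1 applies with a union bound over the $K$ labels. So this form of CS-LB is minimax optimal up to logarithms for $K\le(d/l)^{3/2}$, and for $K\le(d/l)^{4/3}$ when the arms are known in advance.

## 6 Conclusion

With adaptively varying arm sets, learning rank-$l$ clusters separately is minimax optimal until there are about $(d/l)^{3/2}$ of them. The clusters need not be known to attain this rate.

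Two questions remain. For known arm sets with $K>(d/l)^{4/3}$, our upper and lower bounds do not match. We also do not know whether the guarantee of AC-LB can be attained in time polynomial in $l$.

## A Supplementary Proof

### A.1 Notation in Proof

For $\epsilon>0$, let $\pi$ be the law $N(0,\epsilon^2I_l)$ conditioned on $[-\epsilon,\epsilon]^l$. Its coordinates are independent and symmetric, and direct integration gives $\mathbb E|u_j|\ge0.45\epsilon$ for $u\sim\pi$. We write $e_i$ for standard basis vectors and $\otimes$ for the Kronecker product. Pinsker's inequality is used in the form $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

### A.2 Technical Lemmas

We use five known results.

**Lemma A.1** ([3], Theorem 2 and Lemma 11). Suppose each $x_s$ has norm at most $1$ and is determined before $\eta_s$. Let $V_t=I+\sum_{s<t}x_sx_s^\top$, and let $\hat\theta_t$ be the ridge estimate. With probability at least $1-\delta'$, for all $t$,

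$$\|\hat\theta_t-\theta\|_{V_t}\le1+\sqrt{\ln\det V_t+2\ln(1/\delta')}.$$

Moreover, $\sum_{t\le T}\|x_t\|^2_{V_t^{-1}}\le2\ln\det V_{T+1}$ always.

**Lemma A.2** ([4], upper bound for large menus). Let $m\ge d\ge2$ and $T\ge d$. For adaptive lists of $m$ arms, with repeats allowed, some learner has expected regret at most $C\ln(2dT)\,d^{3/4}(\ln m)^{1/4}\sqrt T$.

**Lemma A.3** ([14]). A density proportional to $e^{-\phi}$ on a convex set, with $\nabla^2\phi\succeq\epsilon^{-2}I$, has covariance at most $\epsilon^2I$.

**Lemma A.4** ([15], with parameter $1/2$). Every positive definite $D\times D$ matrix $\Sigma$ has a principal submatrix with

$$\Sigma_{JJ}\succeq\frac{\operatorname{tr}\Sigma}{4D}I,\qquad |J|\ge\Big\lfloor\frac{\operatorname{tr}\Sigma}{4\|\Sigma\|}\Big\rfloor .$$

**Lemma A.5** ([16], Theorem 24.1, rescaled). For $T\ge l^2$, the fixed arm set $\{\pm l^{-1/2}\}^l$ has minimax regret at least $cl\sqrt T$.

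We also need a bound for standard Gaussian vectors $\gamma_1,\dots,\gamma_n\in\mathbb R^l$ with $n\ge3$. Since $\mathbb Ee^{\|\gamma_i\|^2/4}=2^{l/2}$, Jensen's inequality gives

$$\mathbb E\max_i\|\gamma_i\|^2\le4\ln(n2^{l/2})\le6l\ln n.\tag{1}$$

### A.3 Proof of Lemma 4.1

Fix $P\subseteq[T]$, and define

$$\chi^P_s=\mathbf 1\{x_s\in\operatorname{span}(x_p:p\in P,\ p\le s)\}.$$

This indicator is determined before $\eta_s$. Apply Lemma A.1 to the vectors $\chi_s^Px_s$ with $\delta'=\delta/(3T^{|P|})$. These vectors have rank at most $|P|$, so the log-determinant is at most $|P|\ln(T+1)$. The confidence radius is therefore at most $\beta_{|P|}$. The failure probabilities sum over all $P$ to $(\delta/3)(1+1/T)^T\le\delta$.

Now fix a run with no failure, and any subspace $F$. Let $P$ consist of the rounds $s$ in which $x_s$ lies in $F$ but not in the span of the earlier played arms in $F$. Then $|P|\le\dim F$, and $\chi^P_s=\mathbf 1\{x_s\in F\}$ for every $s$. The ellipsoid for $P$ thus gives the claim for $F$. ∎

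### A.4 Proof of the Upper Bounds

**Theorem 5.1.** Work on the event of Lemma 4.1, where $U_t(x)\ge x^\top\theta$ for all $x$. Let $F_k$ be the span of the arms played in class $k$. For a round $t$ in that class,

$$\max_{x\in\mathcal A_t}x^\top\theta\le U_t(x_t)\le x_t^\top\theta+2\beta_{r_k}\|x_t\|_{V_{F_k,t}^{-1}}.$$

The matrix $V_{F_k,t}$ dominates the regularized Gram matrix of the earlier rounds of class $k$. By Lemma A.1, the squared norms on the right sum over the class to at most $2r_k\ln(T+1)$. Cauchy–Schwarz gives the first claim.

For the second claim, partition the rounds according to the $K$ covering subspaces and use $\sum_k\sqrt{T_k}\le\sqrt{KT}$. The failure event adds at most $2T\delta=2$. ∎

**Upper bound in Theorem 5.2.** Theorem 5.1 gives the term $l\sqrt K$. It also settles $d=1$, where one cluster suffices.

For $d\ge2$, replace each $\mathcal A_t$ by a maximal $1/T$-separated subset. This changes the total regret by at most $1$. A volume bound in each of the $K$ subspaces shows that the subset has at most $K(3T)^l$ elements. Pad it with repeats and apply Lemma A.2 with $m=dK(3T)^l$, noting that $\ln m\le l\ln(3dKT)$. ∎

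The same thinning, combined with [6], gives the bound $\widetilde O(\sqrt{dlT})$ quoted in Section 1 for arm sets chosen before play.

### A.5 Hiding One Good Cluster

Both lower bounds repeat the following game. Fix positive integers $n,M,g$ and sets $J_1,\dots,J_n\subseteq[l]$. Put $\tau=gM$ and $\bar k=\frac1n\sum_i|J_i|$.

The following hidden variables are mutually independent:

- an index $i^*$, uniform on $[n]$;
- a vector $u\sim\pi$;
- Gaussian *offsets* $o_i\in\mathbb R^{J_i}$ with known laws, whose covariances $\Gamma_i\succ0$ have condition number at most $16$.

An action is a pair $(i,a)$, where $a\in\{-1,0,1\}^l$ is supported on $J_i$. Its *signal* is $f(i,a)=\mathbf 1\{i=i^*\}\,a^\top u$. Playing it returns

$$f(i,a)+a^\top o_i+N(0,1).\tag{2}$$

**Lemma A.6.** Suppose $M\epsilon^2\le10^{-7}$ and $l\epsilon\le10^{-2}$. There is a rule that computes nonempty menus $\mathcal M_t$ from past actions and observations alone, such that every player choosing $(i_t,a_t)\in\mathcal M_t$ satisfies

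$$\mathbb E\sum_{t=1}^{\tau}\Big(\max_{\mathcal M_t}f-f(i_t,a_t)\Big)\ge\epsilon\tau\Big(0.03\,\bar k-\frac{lg}{n}-\frac lg\Big).$$

*Proof.* Let $\mathbb P_i$ be the law of the game given $i^*=i$, and let $\mathbb P_0$ be its law with the signal deleted from (2). When discussing cluster $i$, we restrict vectors to $J_i$ and write $k=|J_i|$.

**Step 1: the rule.** Let $G=\sum_{s<t:\,i_s=i}a_sa_s^\top$. Under $\mathbb P_0$, the posterior of $o_i$ is Gaussian, with precision $\Gamma_i^{-1}+G$ and some mean $\hat o$. Under $\mathbb P_i$, given also $u$, the precision is the same and the mean is $\hat o-(\Gamma_i^{-1}+G)^{-1}Gu$.

So the next observation from $(i,a)$ has law $N(a^\top\hat o,v)$ under $\mathbb P_0$. Under $\mathbb P_i$ given $u$, it has law $N(a^\top\hat o+a^\top Ru,v)$, with the same $v\ge1$. Here

$$R=(\Gamma_i^{-1}+G)^{-1}\Gamma_i^{-1}=\Gamma_i^{1/2}\big(I+\Gamma_i^{1/2}G\Gamma_i^{1/2}\big)^{-1}\Gamma_i^{-1/2},\qquad\|R\|\le4 .$$

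Let $\hat u$ be the posterior mean of $u$ under $\mathbb P_i$. Bayes' formula expresses it through the past actions and observations in cluster $i$. Put $h_{i,t}=R\hat u$, so that $\|h_{i,t}\|\le4\epsilon\sqrt k$.

Call cluster $i$ *open* until it has been played $M$ times, and *closed* afterwards. An open cluster offers all its actions with $|a^\top h_{i,t}|\le40\epsilon$. A closed cluster offers only $a=0$.

**Step 2: the good cluster rarely closes.** Consider a play of the open cluster $i$. Let $X=a^\top Ru/\sqrt v$, with $u$ drawn from its posterior under $\mathbb P_i$. That posterior is $\pi$ times a log-concave likelihood, so Lemma A.3 gives $\operatorname{Var}X\le16l\epsilon^2$. The rule gives $|\mathbb EX|\le40\epsilon$. Also $|X|\le4l\epsilon\le1$.

Let $X'$ be an independent copy of $X$. Since $e^x\le1+x+x^2$ on $[-1,1]$, the $\chi^2$-divergence of the observation's law under $\mathbb P_i$ from its law under $\mathbb P_0$ is

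$$\mathbb Ee^{XX'}-1\le(\mathbb EX)^2+(\mathbb EX^2)^2\le1600\epsilon^2+(1616\,l\epsilon^2)^2\le2000\epsilon^2 .$$

All other plays have the same conditional law under both measures, because the offsets are independent. By $\mathrm{KL}\le\chi^2$ and the chain rule, the two laws of the transcript have KL divergence at most $2000M\epsilon^2$. Their total variation is therefore at most $0.01$.

Write $p_i=\mathbb P_0(i\text{ closes})$. At most $g$ clusters close in $\tau$ rounds, so

$$\mathbb P_i(i\text{ closes})\le p_i+0.01,\qquad\sum_ip_i\le g.\tag{3}$$

**Step 3: the good cluster offers a good action while open.** Fix $t$ and write $h=h_{i,t}$. Let $Z$ be the maximum of $a^\top u$ over $a\in\{-1,0,1\}^{J_i}$ with $|a^\top h|\le40\epsilon$. Then $0\le Z\le k\epsilon$. We claim that

$$\mathbb E_iZ\ge0.04\,k\epsilon.\tag{4}$$

Call a coordinate $j$ *heavy* if $|h_j|>40\epsilon$. At most $k/100$ coordinates are heavy. If $1\le k\le9$, there are none. Then $Z\ge|u_j|$ for any fixed $j\in J_i$, and (4) follows. The case $k=0$ is trivial, so assume $k\ge10$.

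Let $s_j\in\{\pm1\}$ be a sign of $h_j$. Split the non-heavy coordinates into two sides according to the sign of $s_ju_j$, and give coordinate $j$ the weight $|h_j|$. Select the whole side of smaller total weight. Then select coordinates from the other side, one at a time, until their weight first reaches that total.

Set $a_j=\operatorname{sgn}u_j$ on the selected coordinates and $a_j=0$ elsewhere. The two sides contribute to $a^\top h$ with opposite signs, so $|a^\top h|\le40\epsilon$. Since one whole side was selected,

$$Z\ge\frac12\Big(\sum_{j\in J_i}|u_j|-\Big|\sum_{j\in J_i}s_ju_j\Big|\Big)-\frac{k\epsilon}{100}.\tag{5}$$

For fixed offsets and fixed $u$, flipping the sign of $u_j$ changes the law of the transcript by at most $2M\epsilon^2$ in KL divergence. This is at most $4\cdot10^{-4}$ in total variation. The signs $s_j$ are functions of the transcript, and $\pi$ is invariant under the flip. Hence, for $j\ne j'$,

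$$|\mathbb E_i[s_js_{j'}u_ju_{j'}]|\le4\cdot10^{-4}\epsilon^2 .$$

Expanding the second moment gives $\mathbb E_i|\sum_js_ju_j|\le\epsilon(\sqrt k+0.02k)$. By (5), $\mathbb E_iZ\ge\epsilon(0.205k-\sqrt k/2)$, which proves (4) for $k\ge10$.

**Step 4: summation.** By (3) and (4), in every round $\mathbb E_i\max_{\mathcal M_t}f\ge|J_i|\,\epsilon\,(0.03-p_i)$. The average over $i$ is at least $\epsilon(0.03\bar k-lg/n)$. The player collects nonzero signal in at most $M$ rounds, for a total of at most $Ml\epsilon=\epsilon\tau l/g$. ∎

### A.6 Repeating the Game

The next lemma splits off a small independent part of the learner's uncertainty. Disclosing that part later costs little.

**Lemma A.7.** Let $w\sim N(\bar w,\Sigma)$ in $\mathbb R^D$ with $\Sigma\succ0$. Let $Q$ be a matrix with $\|Q\|\le1$ and $S:=Q\Sigma Q^\top\succeq(\sigma^2/8)I$, and let $0<\mu^2\le\sigma^2/16$. Define

$$\xi=\mu^2S^{-1}Q(w-\bar w)+\zeta,\qquad\rho=Qw-\xi,$$

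where $\zeta\sim N(0,\mu^2I-\mu^4S^{-1})$ is independent of $w$. Then:

1. $\xi\sim N(0,\mu^2I)$.
2. $\rho$ is independent of $\xi$ and is Gaussian with covariance $S-\mu^2I$.
3. Given $\xi$, the vector $w$ is Gaussian, and the trace of its precision has grown by at most $128\mu^2D/\sigma^4$.

*Proof.* All the variables are jointly Gaussian, and $\operatorname{Cov}(\xi)=\operatorname{Cov}(Qw,\xi)=\mu^2I$. This gives the first two claims. The precision grows by $\mu^4Q^\top S^{-1}\operatorname{Cov}(\zeta)^{-1}S^{-1}Q$. Since $\operatorname{Cov}(\zeta)\succeq(\mu^2/2)I$, this matrix has norm at most $128\mu^2/\sigma^4$. ∎

**Parameters.** Let $q$ be a prime larger than a sufficiently large absolute constant $q_0$. For Theorem 5.2, take $n=q^2$ and $D=4nl$. For Theorem 5.3, take $n=q^3$ and $D=nl$. Assume for now that

$$qn\le K,\qquad4nl\le d,\qquad T\ge d^2.\tag{6}$$

With $c_0=10^{-12}$, set

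$$\sigma^2=\frac n{2T},\quad\epsilon^2=\frac{c_0qn}T,\quad\mu=\frac{2\epsilon}q,\quad g=\lfloor10^{-4}n\rfloor,\quad M=\Big\lfloor\frac T{qg}\Big\rfloor,\quad\tau=gM.$$

Then $M\epsilon^2\le c_0n/g\le10^{-7}$ and $l^2\epsilon^2\le c_0$, so Lemma A.6 applies. Also,

$$q\mu^2=8c_0\sigma^2\le\sigma^2/256,\qquad T/2\le q\tau\le T,\qquad\sigma^2/\epsilon^2=1/(2c_0q).\tag{7}$$

We draw the parameter at random, so we may assume that the learner is deterministic. Assumption 3.2 is ignored until Section A.9. The parameter contains a block $w\sim N(0,\sigma^2I_D)$ that all phases share. There are $q$ phases of $\tau$ rounds, and any remaining rounds offer only the zero vector.

**One phase.** Each phase has its own independent pair $(i^*,u)$, distributed as in Section A.5. We disclose some extra information to the learner, which can only help it. Given everything disclosed before the phase, suppose that $w$ is Gaussian with covariance $\Sigma$ satisfying

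$$\Sigma\preceq\sigma^2I,\qquad\operatorname{tr}\Sigma^{-1}\le2D/\sigma^2.\tag{8}$$

The environment proceeds as follows.

1. It chooses $Q$ as a function of $\Sigma$ and splits $Qw=\rho+\xi$ by Lemma A.7.
2. From $(\xi,i^*,u)$ and fresh randomness it draws a variable $W$, which it discloses. Together with the past, $W$ determines sets $J_i$ and a vector $x(i,a)$ for each action. This vector is linear in $a$, and its component in the block of $w$ has squared norm at most $l$.
3. It runs the rule of Lemma A.6 for $\tau$ rounds, offering the vectors $x(i,a)$ with their labels.
4. It discloses $(\xi,i^*,u)$.

At most $qn\le K$ clusters of rank at most $l$ are used in total.

**The invariant (8) is preserved.** At the end of a phase, the likelihood of the disclosed data depends on $w$ only through $\xi$ and the rewards. Indeed, $W$ is drawn from disclosed quantities, and the menus and choices are functions of disclosed quantities. Both $\xi$ and the rewards are linear Gaussian observations of $w$. So the posterior remains Gaussian, and its covariance decreases.

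The trace of the precision starts at $D/\sigma^2$. By Lemma A.7 and (7), its total growth over all phases is at most

$$128q\mu^2D/\sigma^4+Tl\le\frac{D}{2\sigma^2}+\frac{D}{2\sigma^2}.$$

Hence (8) holds at the start of every phase.

**What each construction must provide.** Sections A.7 and A.8 establish two properties.

- **(P1)** Given the earlier phases and $W$, the phase is exactly the game of Section A.5.
- **(P2)** Unconditionally, $\mathbb E\bar k\ge l/100$ and $\mathbb E\max_i\|o_i\|_1\le5\sigma l\sqrt{\ln n}$.

In each round, the true regret is at least the signal regret minus $2\max_i\|o_i\|_1$. By Lemma A.6, the expected regret of a phase is therefore at least

$$\epsilon\tau l\Big(3\cdot10^{-4}-\frac gn-\frac1g-10\frac\sigma\epsilon\sqrt{\ln n}\Big)\ge10^{-4}\epsilon\tau l .$$

The last step uses (7), $n\le q^3$ and $q>q_0$. Summing over phases gives

$$\mathbb E\,\mathrm{Regret}(T)\ge5\cdot10^{-5}\,\epsilon lT=c\,l\sqrt{qnT}.\tag{9}$$

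### A.7 Construction for Theorem 5.2

Here $n=q^2$, $D=4nl$ and $\theta=w$.

By (8), at least $D/2\ge nl+1$ eigenvalues of $\Sigma$ are at least $\sigma^2/4$. Let the rows of $Q$ be $nl+1$ corresponding orthonormal eigenvectors, scaled down so that $Q\Sigma Q^\top=(\sigma^2/4)I$.

Let $E$ be the event $\|\xi\|^2\ge l\epsilon^2$. Since $\mu^2=4\epsilon^2/n$, Chebyshev's inequality gives $\mathbb P(E)\ge1/2$. If $E$ fails, set every $J_i=\emptyset$, so that only the zero vector is offered.

If $E$ holds, set every $J_i=[l]$. Draw $O$ uniformly among the orthogonal matrices that satisfy

$$O\xi=\Big(e_{i^*}\otimes u,\ \sqrt{\|\xi\|^2-\|u\|^2}\Big),$$

and define $x(i,a)=Q^\top O^\top(e_i\otimes a,\,0)$. The variable $W$ records whether $E$ holds and, if it does, the matrix $O$.

**Proof of (P1).** There is nothing to check when $E$ fails. On $E$, condition on $(\|\xi\|,i^*,u,\rho)$. The direction of $\xi$ is uniform, so the law of $O$ is invariant under right multiplication by orthogonal matrices. Thus $O$ is Haar distributed, whatever the conditioning values are. Since $E$ depends only on $\|\xi\|$, the variable $W$ is independent of $(i^*,u,\rho)$.

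Let $o_i$ be the $i$-th block of $l$ coordinates of $O\rho$. Then

$$x(i,a)^\top w=(e_i\otimes a,0)^\top O(\rho+\xi)=a^\top o_i+\mathbf 1\{i=i^*\}\,a^\top u .$$

Given $W$, the vector $O\rho$ is Gaussian with known mean and covariance $(\sigma^2/4-\mu^2)I$. So the offsets are independent and have condition number $1$.

**Proof of (P2).** We have $\mathbb E\bar k\ge l/2$. Also $\mathbb E\|\rho\|^2\le\mathbb E\|Qw\|^2\le D\sigma^2$. On $E$, the direction of $O\rho$ is uniform and independent of $\|\rho\|$. The direction and length of a standard Gaussian vector are also independent, so (1) gives

$$\mathbb E\max_i\|o_i\|^2\le D\sigma^2\cdot\frac{6l\ln n}{nl+1}\le24\sigma^2l\ln n .$$

The claim follows from $\|o_i\|_1\le\sqrt l\,\|o_i\|$. ∎

### A.8 Construction for Theorem 5.3

Here $n=q^3$ and $D=nl$. Index the coordinates of $w$ by $(i,j)\in[n]\times[l]$.

**The arm set.** Identify $[n]$ with the polynomials of degree at most $2$ over $\mathbb F_q$. As in [13], let $z_i\in\mathbb R^{q^2}$ be the indicator vector of the graph of polynomial $i$, divided by $\sqrt q$. Two distinct graphs share at most two points. So $\|z_i\|=1$, and $0\le z_i^\top z_{i'}\le2/q$ for $i\ne i'$.

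The space consists of the shared block $\mathbb R^{nl}$ and one private block $\mathbb R^{q^2l}$ for each phase. Its dimension is $2nl$. For $b\in[q]$, $i\in[n]$ and $a\in\{-1,0,1\}^l$, the arm $x_b(i,a)$ equals

- $e_i\otimes a$ in the shared block,
- $z_i\otimes a$ in private block $b$,
- zero elsewhere.

These arms form the known set $\mathcal A$. It has $qn$ clusters of rank $l$, and its arms have squared norm at most $2l$.

Private block $b$ of $\theta$ is $z_{i^*}\otimes u$, where $(i^*,u)$ is the pair of phase $b$. Phase $b$ offers only arms $x_b(i,a)$, so its pair is independent of all earlier phases.

**The leak.** Define $\lambda_{ij}=\mathbf 1\{i\ne i^*\}(z_i^\top z_{i^*})u_j$. Then $|\lambda_{ij}|\le2\epsilon/q=\mu$, and

$$x_b(i,a)^\top\theta=\sum_ja_j(w_{ij}+\lambda_{ij})+\mathbf 1\{i=i^*\}\,a^\top u.\tag{10}$$

**Cancelling the leak.** By (8), $\operatorname{tr}\Sigma\ge D^2/\operatorname{tr}\Sigma^{-1}\ge D\sigma^2/2$. Lemma A.4 gives $J\subseteq[n]\times[l]$ with $|J|\ge\lfloor D/8\rfloor\ge D/10$ and $\Sigma_{JJ}\succeq(\sigma^2/8)I$. Let $Q$ be the coordinate projection onto $J$. Then $w_{ij}=\rho_{ij}+\xi_{ij}$ on $J$.

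Let $\varphi$ be the density of $N(0,\mu^2)$. Independently for each $(i,j)\in J$, *keep* that coordinate with probability

$$\mathbf 1\{|\xi_{ij}+\lambda_{ij}|\le\mu\}\cdot\frac{\varphi(2\mu)}{\varphi(\xi_{ij})}.$$

This is at most $1$, because the indicator forces $|\xi_{ij}|\le2\mu$. Let $J_i=\{j:(i,j)\text{ is kept}\}$. The variable $W$ consists of the kept coordinates and the values $\xi_{ij}+\lambda_{ij}$ on them.

**Proof of (P1).** Condition on $(i^*,u,\rho)$. The $\xi_{ij}$ are independent with density $\varphi$. On the event that $(i,j)$ is kept, $\xi_{ij}+\lambda_{ij}$ therefore has the constant sub-density $\varphi(2\mu)$ on $[-\mu,\mu]$. This does not depend on $\lambda_{ij}$, so $W$ is independent of $(i^*,u,\rho)$.

For $j\in J_i$, put $o_{ij}=\rho_{ij}+(\xi_{ij}+\lambda_{ij})$. By (10), the rewards have the form (2). Given $W$, the offsets are Gaussian with known means and are independent of $(i^*,u)$. Their covariance is a principal submatrix of $\Sigma_{JJ}-\mu^2I$, so its eigenvalues lie in $[\sigma^2/16,\sigma^2]$.

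It remains to check independence across $i$. The matrix $\Sigma$ starts block diagonal, with one block for each $i$. A reward adds $(e_i\otimes a)(e_i\otimes a)^\top$ to the precision. The increment in Lemma A.7 is block diagonal whenever $\Sigma$ is, because $Q$ is a coordinate projection. By induction, $\Sigma$ is block diagonal in every phase.

**Proof of (P2).** Each coordinate of $J$ is kept with probability $2\mu\varphi(2\mu)=2e^{-2}/\sqrt{2\pi}>1/10$. So $\mathbb E\bar k\ge l/100$. Since $o_{ij}=w_{ij}+\lambda_{ij}$, inequality (1) gives

$$\mathbb E\max_i\|o_i\|_1\le\sigma l\sqrt{6\ln n}+l\mu\le5\sigma l\sqrt{\ln n}.\qquad∎$$

### A.9 Proof of the Lower Bounds in Theorems 5.2 and 5.3

**Restoring Assumption 3.2.** Divide all arms by $\sqrt{2l}$ and multiply the parameter by $\sqrt{2l}$. The rewards are unchanged, and the arms now lie in the unit ball. Below, $\theta$ denotes the parameter before this scaling.

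In both constructions $\|\theta\|^2\le\|w\|^2+ql\epsilon^2$. Let $B$ be the event $\|w\|^2>3D\sigma^2$. Outside $B$, since $T\ge16n^2l^2$ and $q^2\le n$,

$$2l\|\theta\|^2\le\frac{3Dnl}T+\frac{2c_0q^2nl^2}T\le\frac34+c_0<1 .$$

So the scaled parameter is admissible outside $B$.

The chi-square tail bound gives $\mathbb P(B)\le e^{-D(2-\ln3)/2}\le e^{-2n/5}$. The regret is always at most $2T\sqrt{2l}\,\|\theta\|$. Also $\mathbb E\|\theta\|^2\le5nl\epsilon^2$, because $\sigma\le\epsilon$ for large $q$. By Cauchy–Schwarz,

$$\mathbb E[\mathrm{Regret}(T)\mathbf 1_B]\le2\sqrt{10n}\,e^{-n/5}\,\epsilon lT .$$

For $q>q_0$, this is less than half of the bound (9). Hence some admissible parameter has conditional expected regret at least $c\,l\sqrt{qnT}$. With that parameter fixed, the construction uses only the parameter, the past interaction and private randomness. It is therefore an environment in the sense of Section 3.2.

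**Choosing $q$.** Write $n=q^\kappa$ with $\kappa\in\{2,3\}$, and let

$$q_*=\min\{K^{1/(\kappa+1)},\ (d/(4l))^{1/\kappa}\}.$$

If $q_*>2q_0$, Bertrand's postulate gives a prime $q\in[q_*/2,q_*]$. This prime satisfies (6), and we pad the construction with zero coordinates to reach dimension $d$. The regret is at least $c\,l\,q_*^{(\kappa+1)/2}\sqrt T$.

If $q_*\le2q_0$, the same bound holds with a smaller $c$ by Lemma A.5, which uses a single known cluster.

In both cases the regret is at least

$$c\min\Big\{l\sqrt K,\ l\,(d/l)^{(\kappa+1)/(2\kappa)}\Big\}\sqrt T .$$

Taking $\kappa=2$ completes Theorem 5.2. Taking $\kappa=3$ gives the lower bound of Theorem 5.3, and its last sentence follows from Theorem 5.1. ∎
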